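\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Prop}[Th]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ex}{\mathrm{ex}}

\title{Heavy tails and the worst-design mixing time of Gibbs samplers\\ for Bayesian regression with Half-$t$ shrinkage priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the blocked Gibbs sampler for regression on $p$ covariates with Half-$t(\nu)$ local scales, a family that contains the Horseshoe ($\nu=1$). The response is drawn from the Bayesian model itself and the chain has a warm start, so only the design can cause difficulty. For $1\le\nu<3$ we construct sparse designs of operator norm at most one on which mixing takes at least $\exp(p^c)$ iterations, for a small $c=c(\nu)>0$. On these designs, with probability tending to one, no coupling makes two chains started from independent posterior draws meet sooner. This holds for any fixed proper prior on the global scale and the noise variance, and for a broad class of local samplers. Conversely, when those two parameters are fixed, $\exp(Cp^{1/\nu}\log^3p)$ iterations suffice for each $\nu\ge1$ and every design of bounded operator norm, whatever its sample size or collinearity. Heavy tails can therefore prevent polynomial mixing in a correctly specified model, and a sufficiently large degree of freedom provably reduces the cost on the worst design.
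\end{abstract}

\section{Introduction}

\subsection{Sampling when the data come from the model}

Posteriors under heavy-tailed shrinkage priors have poles, polynomial tails and several modes. Gibbs samplers nevertheless often handle them well. Using coupled chains, \citet{bbjj} found that fewer than a thousand iterations were enough in a genetic association study with about $10^5$ covariates. They also saw much shorter meeting times once the tails of the Horseshoe were made slightly lighter. They asked how the rate of convergence depends on the prior and on the process generating the data, and they suggested that the features which make these priors accurate may also make them expensive.

We take up these questions in the following form. The design is arbitrary apart from its scale, since an analyst rarely controls it. The response is typical, meaning that it is drawn from the prior predictive distribution. The chain starts from a law with bounded density relative to the posterior. Slow convergence then cannot be blamed on misspecification, an adversarial response or a poor initial value.

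\subsection{Regression with Half-$t(\nu)$ priors}

For a design $X\in\R^{n\times p}$, the model is
\begin{equation}\label{eq:model}
y=X\beta+\sigma\omega,\qquad \beta_j=\sigma(\xi\eta_j)^{-1/2}Z_j,\qquad \eta_j^{-1/2}\sim t_+(\nu),
\end{equation}
where the $\omega_i$ and $Z_j$ are standard Normal, and $(\xi,\sigma^2)$ and all the $\omega_i,Z_j,\eta_j$ are independent. The density $\pi_\nu$ of $\eta_j^{-1/2}Z_j$ has a logarithmic pole at zero and is asymptotic to a multiple of $|x|^{-1-\nu}$ at infinity \citep[Appendix A]{bbjj}. We write $\Pi_y$ for the posterior. The symbols $\E$ and $\Pb$ include the draw of $y$ from \eqref{eq:model}.

Geometric ergodicity for a fixed data set is known for several Gibbs samplers in this family \citep{job,bbjj,bkp,hamura}. These results do not determine how the mixing time grows with $p$. Polynomial bounds are available for the log-concave Bayesian LASSO \citep{leezhang}. For spike-and-slab priors, efficient samplers are known under conditions on the design and the signal \citep{ywj}, under a spectral condition that random designs meet when $n/p$ is large \citep{mw}, and for Gaussian designs with sufficiently sparse signals \citep{kstz}. \citet{fan} describe Langevin dynamics on designs with independent entries, given a log-Sobolev inequality. We are not aware of an earlier bound for Half-$t$ priors that is subexponential in $p$ for all bounded designs, nor of a superpolynomial lower bound when the data follow \eqref{eq:model}.

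Barriers to cold-started chains in nonlinear regression were exhibited by \citet{bmnw}. Our lower bound is closer to the shattering of solution sets in random constraint problems \citep{aco,zm} and to planted hypergraph matching \citep{atsz}. Those models are discrete from the outset. Here a discrete problem has to arise from a continuous, unimodal prior.

\subsection{Our contribution}

Section \ref{sec:lower} shows that for $1\le\nu<3$ some bounded designs force a warm-start mixing time of at least $\exp(p^c)$. This range contains the Horseshoe and the choice $\nu=2$ used by \citet{bbjj}. The result covers their algorithm as implemented, with its hyperpriors and its slice and Metropolis steps. The mechanism is that polynomial tails sort the large coefficients into many groups of nearly equal size. Within a group, explaining the data is a matching problem with many solutions, and the chain cannot pass from one solution to another.

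Section \ref{sec:upper} fixes $(\xi,\sigma^2)$ and bounds the warm-start mixing time by $\exp(Cp^{1/\nu}\log^3p)$ on every design of bounded operator norm. The quantity $p^{1/\nu}$ is the typical size of the largest coefficient. The bound is subexponential for every $\nu>1$, and its exponent tends to zero as $\nu$ grows, although all these priors have the same type of pole.

Proofs are in Appendices \ref{app:lower} and \ref{app:upper}.

\section{Slow mixing under heavy tails}\label{sec:lower}

\subsection{The blocked Gibbs sampler and other local samplers}

One iteration of the blocked Gibbs sampler draws $\eta$ given $(\beta,\xi,\sigma^2)$, and then draws $(\xi,\sigma^2,\beta)$ given $(\eta,y)$. A \emph{warm start} is an initial law whose density $f_0(\beta,y)$ relative to $\Pi_y$ is jointly measurable and at most $2$.

We call a Markov chain on $(\beta,\eta,\xi,\sigma^2)$ \emph{$k$-local} if every step leaves $\Pi_y$ invariant, and either keeps $\beta$ unchanged or changes at most $k$ components of $\eta$. A blocked Gibbs iteration consists of two such steps, even with $k=0$. This remains true when $\eta$ is updated by slice sampling and $\xi$ by a Metropolis step. Collapsed updates of up to $k$ local scales are also $k$-local.

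\subsection{A sparse design on which the chain freezes}

Let $1\le\nu<3$, and give $(\xi,\sigma^2)$ any fixed proper prior, possibly a point mass. Choose $\alpha\in(1/4,1/3]$ with $\alpha<5/2-3\nu/4$, which is possible because $\nu<3$. Set
\[
n=\lfloor p^{2/5}\rfloor,\qquad N=n^\alpha,\qquad \gamma=(N/p)^{1/\nu},\qquad k=\lfloor n^{c_0}\rfloor,\qquad z=k+20k^2,
\]
where $c_0=c_0(\nu)>0$ is small. Each column picks three rows independently and uniformly. Let $A_{ij}$ count the times that column $j$ picks row $i$, and put $X=\gamma A$. One may think of rare variants with three carriers each.

Call column $j$ \emph{active} if $|\gamma\beta_j|>1$. The number of active columns is of order $N$. The \emph{parent} $J_i(\beta)$ of row $i$ is the first active column that picks it, or $0$ if there is none. We follow the parents of the rows in
\[
U=\{i:z<y_i\le2z\}.
\]

\begin{Prop}[The chain does not change the parents]\label{prop:frozen}
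With probability $1-o(1)$ over $X$, the following holds uniformly over $k$-local chains $(\beta_t,\eta_t,\xi_t,\sigma_t^2)$ started from $\Pi_y$:
\[
\Pb\Big(\max_{t\le2^k}\#\{i\in U:J_i(\beta_t)\ne J_i(\beta_0)\}\ge300k\;\Big|\;X\Big)=o(1).
\]
\end{Prop}

To reassign rows at one height, the chain must reassign three times as many rows at a slightly lower height, which takes twice as long. There are $k$ such levels between $z$ and the noise. Bounding relaxation times by the size of forced rearrangements is familiar from glassy dynamics \citep{ms}.

\begin{Prop}[The data do not determine the parents]\label{prop:spread}
In probability over $(X,y)$,
\[
\frac{|U|}{k}\to\infty\qquad\text{and}\qquad\frac1{|U|}\sum_{i\in U}\max_j\Pi_y(J_i=j)\to0.
\]
\end{Prop}

Together these give our first main result.

\begin{Th}\label{th:lower}
Let $1\le\nu<3$ and let $(\xi,\sigma^2)$ have a fixed proper prior. There is $c=c(\nu)>0$ with the following property. For all large $p$ there are an integer $k\ge p^c$ and a design $X$ with $\lfloor p^{2/5}\rfloor$ rows, at most three nonzero entries per column and $\|X\|_2\le1$, such that the following hold uniformly over $k$-local chains when $y$ is drawn from \eqref{eq:model}.
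\begin{enumerate}
\item[(a)] From some warm start, the expected total variation distance between the law of $\beta$ after $2^k$ steps and its posterior is at least $1/2-o(1)$.
\item[(b)] Take any coupling of two copies of the chain whose initial states are independent draws from $\Pi_y$. With probability $1-o(1)$, $\beta_t\ne\tilde\beta_{t'}$ for all $t,t'\le2^k$.
\end{enumerate}
\end{Th}

Part (b) allows any lag, and the coupling need not be Markovian.

\section{An upper bound for all bounded designs}\label{sec:upper}

In this section $\xi=\sigma^2=1$. Other fixed values amount to replacing $X$ by $\xi^{-1/2}X$. Both conditionals are sampled exactly, and $\mathcal P_y$ denotes the resulting kernel on $\beta$. Let
\[
t_{\mathrm{mix}}(X,\varepsilon)=\min\big\{t:\E\,\TV\big((f_0\Pi_y)\mathcal P_y^t,\Pi_y\big)\le\varepsilon\text{ for every warm start }f_0\big\}.
\]

\begin{Th}\label{th:upper}
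Let $\nu\ge1$ and $\kappa>0$, fix $\xi=\sigma^2=1$, and draw $y$ from \eqref{eq:model}. There is $C=C(\nu,\kappa)$ such that for all $n$ and $p$, all $X$ with $\|X\|_2\le\kappa$ and all $\varepsilon\in(0,1/2)$,
\[
\log t_{\mathrm{mix}}(X,\varepsilon)\le C\,(p/\varepsilon^2)^{1/\nu}\log^3(p/\varepsilon).
\]
\end{Th}

The constant $\kappa$ need not be small. The design may have $n\ll p$ and repeated columns.

\subsection{An auxiliary model}\label{sec:aux}

The prior $\pi_\nu$ is infinitely divisible. Its L\'evy density is $K(|u|)/|u|$, where $K$ is decreasing and of order $u^{-\nu}$ at infinity (Lemma \ref{lem:levy}). The monotonicity of $K$, known as self-decomposability, drives the proof.

Fix $\epsilon\in(0,1/4)$ and put $P=p/\epsilon$. From now on $z=C_0P^{1/\nu}$, where $C_0\ge1$ is such that the L\'evy mass outside $[-z,z]$ is at most $1/P$. Outside this interval, lower the L\'evy density to $c_1P^{-8}|u|^{-\nu-4}$, with $c_1=c_1(\nu,\kappa)$ small. Let $\mu$ be the density of the resulting variable plus an independent $\mathcal N(0,\delta)$ variable, where $\delta=1/(4+4\kappa^2)$. The \emph{auxiliary model} is
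\begin{equation}\label{eq:aux}
y=Xb+\omega,\qquad b_j\overset{\text{i.i.d.}}{\sim}\mu,\qquad\omega\sim\mathcal N(0,I_n),
\end{equation}
with no restriction on $X$. In statements about this model, $\Pi_y$ and $\E$ refer to it. Write $s=-\mu'/\mu$ and $s_j=s(b_j)$.

\subsection{Slow variance and a weak Poincar\'e inequality}

For $f\in L^2(\Pi_y)$ and $\lambda>0$, let $R^\lambda f$ be the function $\phi$ that minimizes $\Pi_y((\phi-f)^2)+\lambda^{-1}\Pi_y(|\nabla\phi|^2)$. Thus $R^\lambda$ is the normalized resolvent of the Langevin diffusion for $\Pi_y$. It is self-adjoint, lies between $0$ and $I$, fixes constants and increases with $\lambda$. Define the positive semidefinite form
\[
[f,g]_\lambda=\E\,\Cov(R^\lambda f,g\mid y),\qquad [f]_\lambda=[f,f]_\lambda .
\]
We read $[f]_\lambda$ as the part of the posterior variance of $f$ that has not relaxed by time $1/\lambda$.

\begin{Prop}[The residuals have little slow variance]\label{prop:slow}
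There is $\lambda\ge\exp(-Cz\log^3P)$, with $C=C(\nu,\kappa)$, such that $\sum_{i=1}^n[\omega_i]_\lambda\le P^{-2}$ for every design in \eqref{eq:aux}. Here $\omega=y-Xb$.
\end{Prop}

To see the idea, suppose that the posterior splits into well-separated clusters, so that $[\cdot,\cdot]_\lambda$ is a covariance between clusters. Integration by parts shows that $\sum_j[b_j,s_j]_\lambda+\sum_i[\omega_i]_\lambda$ is nearly zero. Now move $y$ along the $j$th column of $X$. If the clusters stayed the same along this line, the monotonicity of $K$ would make $[b_j,s_j]_\lambda$ nonnegative, and all the terms would have to be small. The clusters do change, but their barriers change only by polynomial factors. The error is therefore confined to rates near $\lambda$, which gives a recursion in $\log\lambda$.

\begin{Prop}\label{prop:wpi}
For every design in \eqref{eq:aux} and every $F(b,y)$ that is smooth in $b$ with $|F|\le1$,
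\[
\E\,\Var(F\mid y)\le C\epsilon+\exp(Cz\log^3P)\,\big(\E|\nabla_bF|^2\big)^{1/2},\qquad C=C(\nu,\kappa).
\]
\end{Prop}

The passage between the two propositions uses stochastic localization \citep{eldan,em}, which \citet{hmrw} also used to obtain weak Poincar\'e inequalities. To return to the Gibbs sampler we move part of the noise onto the coefficients, as in \citet{bb} and \citet{mw}.

\subsection{Computational impact of the degree of freedom}

For $\xi=\sigma^2=1$, let $T_\nu(p)$ be the supremum of $t_{\mathrm{mix}}(X,1/4)$ over all $n$ and all $X\in\R^{n\times p}$ with $\|X\|_2\le1$. The distance to stationarity is nonincreasing in time, so the two theorems give the following.

\begin{Cor}
For all large $p$,
\[
\log T_\nu(p)\ge p^{c(\nu)}\quad(1\le\nu<3),\qquad\qquad\log T_\nu(p)\le C(\nu)\,p^{1/\nu}\log^3p\quad(\nu\ge1),
\]
where $c(\nu)>0$. In particular $\log T_{\nu'}(p)=o(\log T_\nu(p))$ whenever $1\le\nu<3$ and $\nu'>1/c(\nu)$.
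\end{Cor}

\section{Discussion}

For $1<\nu<3$ and fixed hyperparameters, the warm-start mixing time on the worst bounded design lies between two stretched exponentials in $p$. Fast convergence on a particular data set must therefore rest on properties of its design, and checking convergence case by case remains necessary even when the model is right. Our lower bound is asymptotic and has a small exponent, so it does not conflict with the experiments of \citet{bbjj}.

Several questions remain.
\begin{enumerate}
\item \emph{The exact exponent.} The two bounds do not match. They separate the Horseshoe from large $\nu$, but not from $\nu=2$. For $\nu\ge3$ our construction fails, because the many small coefficients drown the large ones. We do not know whether mixing is polynomial beyond some finite $\nu$.
\item \emph{Cold starts and hyperparameters.} Theorem \ref{th:upper} covers neither initialization from the prior nor updates of $(\xi,\sigma^2)$.
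\item \emph{Nonlocal algorithms.} Theorem \ref{th:lower} concerns local chains. It leaves open whether some other method samples the same posteriors in polynomial time.
\end{enumerate}

\appendix

\section{Proofs for Section \ref{sec:lower}}\label{app:lower}

Throughout this appendix $p$ is large, and probabilities include the draw of $A$ unless we condition on it. Write $\theta=\gamma\beta$, $\tau=\sigma\xi^{-1/2}$ and $q=p/n^3\sim n^{-1/2}$, so that $y=A\theta+\sigma\omega$. By the choice of $\alpha$, each of $\gamma^2p/n$, $\gamma^\nu p/n$, $N^2/n$, $Nq^{3/4}$ and $1/(qN^2)$ is at most a negative power of $n$. We may therefore take $c_0$ so small that
\begin{equation}\label{eq:par}
\frac{p\log n}{n}\big((\gamma k^2)^2+(\gamma k^2)^\nu\big)\to0,\quad
\frac{(Nk^9)^2}{n}\to0,\quad Nk^9(k^6q)^{3/4}\to0,\quad q(Nk^{-8})^2\ge k.
\end{equation}

\subsection{Initial technical results}

For a set $S$ of columns, let $V(S)$ be the set of rows they pick, and let $\ex(S)=3|S|-|V(S)|$ be the number of repeated picks. This number increases with $S$. A row is \emph{crowded} for $S$ if it receives at least two picks from $S$. At most $\ex(S)$ rows are crowded, and any $r$ rows are picked by at most $r+\ex(S)$ columns of $S$. If $S$ is independent of $A$ and $|S|\le CNk^9$, then exposing the picks one at a time gives
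\begin{equation}\label{eq:ex}
\Pb(\ex(S)\ge k\mid S)\le(9|S|^2/n)^k\le e^{-k}.
\end{equation}

For a state of the chain, let $S$ be its set of active columns and let $S^+=\{j:\gamma\eta_j^{-1/2}>k^{-3}\}$. Call the state \emph{good} for $(X,y)$ if:
\begin{enumerate}
\item[(G1)] the residuals $r_i=y_i-\sum_{j\in S}A_{ij}\theta_j$ satisfy $|r_i|\le k$ for all $i$;
\item[(G2)] $S\subset S^+$ and $\ex(S^+)\le k$;
\item[(G3)] for each $S_0\subset S$ with $|S_0|\le k^2$, at most $\frac34\max(|S_0|,k)$ columns outside $S$ have all their rows in $V(S_0)$.
\end{enumerate}
Let $\mathcal Y$ be the event that at most $N\sqrt k$ rows have $|y_i|>k^{1/3}$.

\begin{Lemma}\label{lem:good}
Under the joint law of the design, the parameters and the data, $\Pb(\mathcal Y)\to1$ and $\Pb(\mathcal Y\text{ holds and the state is not good})\le e^{-0.9k}$.
\end{Lemma}

\begin{proof}
Condition on $(\sigma,\tau)$. All the bounds below are uniform within each case.

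\emph{Case $\sigma\le k^{1/3}$ and $\tau\le k^2$.} The variable $r_i-\sigma\omega_i$ is a sum of independent symmetric terms bounded by $3$. Their total variance is at most $C(p/n)\E\min(\theta_1^2,1)$, which tends to zero by the tails of $\pi_\nu$ and \eqref{eq:par}. Hence $\E e^{\pm r_i}\le2e^{\sigma^2/2}$, and (G1) fails with probability at most $4n\exp(k^{2/3}/2-k)$.

The size of $S^+$ is binomial with mean at most $CNk^9$, so it is $O(Nk^9)$ outside probability $e^{-k}$. A column in $S\setminus S^+$ has $|Z_j|>k$. By \eqref{eq:ex}, (G2) thus fails with probability at most $Ce^{-k}$.

For (G3), condition on $(\beta,\eta)$ with $|S|\le CNk^9$, and on the picks of $S$. The expected number of other columns with all their rows in $V(S_0)$ is at most $27k^6q$. A union bound over $S_0$ gives a failure probability of at most
\[
\sum_{l=1}^{k^2}(CNk^9)^l(27k^6q)^{\frac34\max(l,k)}\le k^2e^{-k}.
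\]

\emph{Case $\sigma>k^{1/3}$.} Given $A\theta$, the events $|y_i|>k^{1/3}$ are independent and have probability at least $0.3$. Hence $\Pb(\mathcal Y)\le e^{-k}$.

\emph{Case $\tau>k^2$.} Let $S_1=\{j:\gamma\eta_j^{-1/2}|Z_j|>1/k\}$, on which $|\theta_j|>k$. Outside probability $Ce^{-k}$ we have $cNk\le|S_1|\le CNk^3$ and $\ex(S_1)\le k$. Then all but $2k$ columns of $S_1$ have a row that is not crowded for $S_1$, and we select one such row for each. Condition on everything except the signs of $(\theta_j)_{j\in S_1}$. The selected rows independently satisfy $|y_i|>k$ with probability at least $1/2$. Hence $\Pb(\mathcal Y)\le Ce^{-k}$.

This proves the second claim. For fixed $(\sigma,\tau)$, the exponential moment above gives $\max_i|r_i|\le k^{1/3}$ with probability tending to one, and $|S|=O(N)$ in probability. So $\Pb(\mathcal Y\mid\sigma,\tau)\to1$, and dominated convergence gives the first claim.
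\end{proof}

Define the pseudometrics $d_h(\beta,\beta')=\#\{i:y_i>h,\ J_i(\beta)\ne J_i(\beta')\}$.

\begin{Lemma}[Expansion]\label{lem:exp}
If two states are good for the same $(X,y)$ and $h\ge5k$, then
\[
d_{h-4k}(\beta,\beta')\ge\min\big\{\tfrac43d_h(\beta,\beta')-24k,\ 3k^2-9k\big\}.
\]
\end{Lemma}

\begin{proof}
Let $S$ and $S'$ be the active sets. Call a row clean if it is crowded for neither, and a column clean if all its rows are clean. At most $2k$ rows are not clean, so each of $S$ and $S'$ has at most $3k$ columns that are not clean. By (G1), a row with $y_i>k$ has a parent in both states. If the row is clean, the parent's value of $\theta$ is within $k$ of $y_i$.

Let $F$ be the set of clean columns that are $\beta'$-parents of rows counted by $d_h$. Then $|F|\ge(d_h-9k)/3$. No column of $F$ lies in $S$, since it would then also be the $\beta$-parent of its rows. All rows in $V(F)$ have $y_i>h-2k$, so they have $\beta$-parents. Let $S_0\subset S$ be the set of these parents. Then $V(F)\subset V(S_0)$, and (G3) gives
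\[
|S_0|\ge\min\{\tfrac43|F|-k,\ k^2\}.
\]

Let $j\in S_0$ be clean. It shares a clean row with a column of $F\subset S'$, so $j\notin S'$. That row has $y_i>h-2k$, so all three rows of $j$ have $y_i>h-4k$. These rows have parent $j$ under $\beta$ but not under $\beta'$. Distinct clean columns of $S$ have disjoint rows, so $d_{h-4k}\ge3(|S_0|-3k)$. Combining the three inequalities proves the lemma.
\end{proof}

\subsection{Freezing and posterior spread}

\begin{proof}[Proof of Proposition \ref{prop:frozen}]
By Lemma \ref{lem:good} and Markov's inequality, with probability $1-o(1)$ the design satisfies $\Pb(\mathcal Y\mid X)=1-o(1)$ and $\Pb(\mathcal Y,\text{ not good}\mid X)\le e^{-0.8k}$. These properties do not involve the chain. In stationarity, each state together with $y$ has the joint law \eqref{eq:model}. Since $2^ke^{-0.8k}\to0$, all states up to time $2^k$ are good with probability $1-o(1)$. We work on this event.

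A single step has $d_k(\beta_t,\beta_{t+1})\le4k$. This is clear if $\beta$ is unchanged. Otherwise at most $k$ components of $\eta$ change, and those columns pick at most $3k$ rows. Any other row counted by $d_k$ has both its parents in $S^+(\eta_t)$, so it is one of at most $k$ crowded rows.

Put $D=300k$ and $h_l=k+20kl$ for $0\le l\le k$. Let $t_l$ be the least value of $t'-t$ over $0\le t<t'\le2^k$ with $d_{h_l}(\beta_t,\beta_{t'})\ge D$, or $\infty$ if there is no such pair. Then $t_0\ge2$.

Take a pair that qualifies at level $l\ge1$. For $d\ge D$ we have $\frac43d-24k\ge\frac54d$, and $(5/4)^5>3$. Five applications of Lemma \ref{lem:exp} therefore give $d_{h_{l-1}}(\beta_t,\beta_{t'})\ge3D$. At the first time $t''>t$ with $d_{h_{l-1}}(\beta_t,\beta_{t''})\ge D$, this distance is less than $2D$. The triangle inequality gives $d_{h_{l-1}}(\beta_{t''},\beta_{t'})>D$. Hence $t_l\ge2t_{l-1}$, and so $t_k>2^k$. Since $h_k=z$, the claim follows.
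\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:spread}]
Let $\hat J_i(X,y)$ maximize $\Pi_y(J_i=j)$. The expectation of the average in the statement equals the expected fraction of $i\in U$ with $\hat J_i=J_i(\beta)$, where $\beta$ generated the data. We show that this fraction tends to zero for arbitrary estimators $\hat J_i$. By dominated convergence we may fix $(\sigma,\tau)$, and constants may depend on it.

With probability $1-o(1)$ the generating state is good. Then all but $2k$ of the columns with $\theta_j\in(z+k,2z-k]$ have their own rows in $U$. Thus $|U|\ge cNz^{-\nu}\gg k$ with probability $1-o(1)$. Moreover, all but $k$ rows of $U$ have a parent with $\theta_j\in(z-k,2z+k]$. Split this range into $z+2k$ intervals of length one. For one such interval $W$, put
\[
T=\{j:\theta_j\in W\},\qquad\hat T=\{\hat J_i:i\in V(T)\},\qquad\bar m=\E|T|\asymp Nz^{-1-\nu}.
\]
It suffices to show that $\E|T\cap\hat T|=o(\bar m)$ uniformly in $W$. The size of $T$ is binomial, so it is enough to show that $\Pb(|T\cap\hat T|\ge\varepsilon m\mid|T|=m)\to0$ for each $\varepsilon\in(0,1)$, uniformly over $m\in[\bar m/2,2\bar m]$. Note that $qm^2\ge ck$ by \eqref{eq:par}.

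Let $\theta^\circ$ agree with $\theta$ off $T$, and on $T$ take fresh draws from the prior conditioned to avoid $W$. Then $T$ is a uniform $m$-set independent of $(A,\theta^\circ)$. Replace $y$ by
\[
y'=A\theta^\circ+w,\qquad w=A_T\theta_T+\sigma\omega .
\]
This shifts the Gaussian noise by $A_T\theta_T^\circ$. It changes the law of $(A,T,y)$ in total variation by at most $Cm\,\E\min(1,|\theta_1^\circ|)\le CN\gamma^{1/2}$. The bound tends to zero because $N\le n^{1/3}$ and $\gamma=O(n^{-3/4})$.

Let $e(V)$ count the columns with all their rows in $V$. We have $\E e(V(T))\le m+27qm^3$ and $m^2/n\to0$. So with probability $1-o(1)$,
\begin{equation}\label{eq:V}
|V(T)|=3m\qquad\text{and}\qquad e(V(T))\le qm^3\log n.
\end{equation}
Let $\varphi$ be the $\mathcal N(0,\sigma^2)$ density. Given $(A,\theta^\circ,T)$ with $V(T)=V$ and $|V|=3m$, the density of $w$ is at most
\[
\varrho_V(w)=\prod_{i\in V}\sup_{x\in W}\varphi(w_i-x)\prod_{i\notin V}\varphi(w_i),\qquad\text{where}\quad\int\varrho_V\le C^m .
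\]
Given $(A,\theta^\circ,V,w)$, the set $\hat T$ is determined and has at most $3m$ elements. Put $m'=m-\lceil\varepsilon m\rceil$. Under \eqref{eq:V}, the number of $m$-sets $T$ with $V(T)=V$ and $|T\cap\hat T|\ge\varepsilon m$ is at most
\[
2^{3m}\,e(V)^{m'}/m'!\le C^m(qm^2\log n)^{(1-\varepsilon)m}.
\]
Also $\binom n{3m}/\binom pm\le(qm^2)^{-m}$. Sum over $V$ and integrate against $\varrho_V$. The probability that \eqref{eq:V} holds and $|T\cap\hat T|\ge\varepsilon m$ is then at most $(C\log n)^m(qm^2)^{-\varepsilon m}$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
The columns of $A$ sum to $3$, and with probability $1-o(1)$ all its rows sum to at most $6p/n$. Then $\|X\|_2^2\le18\gamma^2p/n\le1$. By Markov's inequality we can fix such a design for which the conclusions of Propositions \ref{prop:frozen} and \ref{prop:spread} hold conditionally on $X$.

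(a) For $i\in U$, let $u_i=\max_j\Pi_y(J_i=j)$. Let $v_i$ be the probability given $y$ that $J_i(\beta_{2^k})\ne J_i(\beta_0)$ in stationarity. By the two propositions, the average of $u_i+2v_i$ over $U$ tends to zero in probability. Choose the row $i$ that minimizes it. By adding one label at a time, find a set $\mathcal J$ with $\frac12\le\Pi_y(J_i\in\mathcal J)\le\frac12+u_i$. The posterior conditioned on $J_i\in\mathcal J$ is a warm start. From it, $J_i(\beta_{2^k})\in\mathcal J$ with probability at least $1-2v_i$. The total variation distance is thus at least $\frac12-u_i-2v_i$.

(b) Given $y$, the expected number of rows of $U$ on which the two initial states have the same parent is at most $\sum_{i\in U}u_i$. So with probability $1-o(1)$ they disagree on more than $|U|/2>600k$ rows. By Proposition \ref{prop:frozen}, with probability $1-o(1)$ each chain differs from its start on fewer than $300k$ of these rows at all times up to $2^k$.
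\end{proof}

\section{Proofs for Section \ref{sec:upper}}\label{app:upper}

Constants depend only on $(\nu,\kappa)$. We write $x_j$ for the $j$th column of $X$.

\subsection{Initial technical results}

\begin{Lemma}\label{lem:levy}
The law $\pi_\nu$ is that of the sum of the points of a Poisson process with intensity $K(|u|)/|u|$. The function $K$ is positive, smooth and decreasing, with $K(0+)\le1/2$, $K(u)\asymp(1+u)^{-\nu}$ and $K(u)\le C(1+u)|K'(u)|$.
\end{Lemma}

\begin{proof}
The variance $v=1/\eta_j$ has density proportional to $v^{-1/2}(1+v/\nu)^{-(\nu+1)/2}$. Every density proportional to $v^{a-1}(1+cv)^{-d}$ with $a,c,d>0$ is a generalized gamma convolution \citep[Chapter 5]{bondesson}. Since the support of $v$ reaches zero, this means that
\[
\E e^{-tv}=\exp\Big(-\int\log(1+t/r)\,\mathcal U(dr)\Big)
\]
for a measure $\mathcal U$ on $(0,\infty)$. As $\E e^{-tv}\ge ct^{-1/2}$ for large $t$, Fatou's lemma shows that $\mathcal U$ has mass at most $1/2$. Putting $t=x^2/2$ gives the characteristic function of $\pi_\nu$. Its L\'evy density is as stated, with $K(u)=\int e^{-u\sqrt{2r}}\,\mathcal U(dr)$. In particular $K$ and $|K'|$ are positive and decreasing.

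An infinitely divisible law with regularly varying tails has a L\'evy measure with asymptotically equal tails \citep{hl}. Two applications of the monotone density theorem then give $K(u)\sim cu^{-\nu}$ and $|K'(u)|\sim c\nu u^{-\nu-1}$. The remaining claims follow.
\end{proof}

A draw from $\mu$ is $b=G+Q+Q^+$. Here $G\sim\mathcal N(0,\delta)$, $Q$ is the sum of the Poisson points in $[-z,z]$, and $Q^+$ is the sum of the others. Put
\[
a(b)=\E[Q\mid b],\qquad a^+(b)=\E[Q^+\mid b],\qquad K_*(u)=\mathrm{sign}(u)K(|u|)\mathbf 1\{|u|\le z\}.
\]
Gaussian integration by parts gives $\E[G\mid b]=\delta s(b)$. Together with the Mecke formula for Poisson processes, this yields
\begin{equation}\label{eq:dec}
b=\delta s(b)+a(b)+a^+(b),\qquad a\mu=K_*\ast\mu .
\end{equation}
Moreover $\E a^+(b)^2\le Cc_1P^{-8}$, $\E s(b)^2\le1/\delta$ and $\E b^2\le P^C$.

\begin{Lemma}\label{lem:mu}
There is $\zeta$ with $z\le\zeta\le Cz\log P$ such that $K\le\zeta|K'|$ on $(0,z]$ and $|K_*|\ast\mu\le\zeta\mu$. In particular $|a|\le\zeta$. Furthermore $|s|+|s'|\le P^C$, and $\mu(x+t)\le P^C(1+|t|)^{\nu+4}\mu(x)$ for all $x$ and $t$.
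\end{Lemma}

\begin{proof}
Let $\bar Q$ be the sum of the absolute values of the points in $[-z,z]$, and let $\Omega=\exp(\bar Q/z+|G|)$. Since $K\le1/2$, we have $\E e^{2\bar Q/z}\le C$. The measure $\E[\Omega;\,G+Q\in dx]$ therefore has density at most
\[
C\,\E\big[e^{\bar Q/z}e^{-|x-Q|/z}\big]\le Ce^{-|x|/z}\le P^C\varpi(x),\qquad\varpi(x)=(1+|x|)^{-\nu-4}.
\]
In a sum of $l$ terms equal to $x$, one term has size at least $|x|/l$. Hence $\varpi^{\ast l}\le C^ll^{\nu+5}\varpi$. The intensity of $Q^+$ is at most $C\varpi$, so summing its compound Poisson series gives
\[
\mu(x)\le\E[\Omega\mid b=x]\,\mu(x)\le P^C\varpi(x).
\]

The whole modified L\'evy density is at least $P^{-C}\varpi$. So $b$ is a compound Poisson variable with this intensity plus an independent centred variable $Y$ with $\E Y^2\le P^C$. The event of exactly one point gives $\mu(x)\ge P^{-C}\E\varpi(x-Y)\ge P^{-C'}\varpi(x)$.

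These two bounds give the last claim, and also $\E[\Omega\mid b]\le P^C$. By Jensen's inequality, $(|K_*|\ast\mu)/\mu=\E[\bar Q\mid b]\le Cz\log P$. The bounds on $s=\E[G\mid b]/\delta$ and $s'=1/\delta-\Var(G\mid b)/\delta^2$ also follow. The bound on $K/|K'|$ comes from Lemma \ref{lem:levy}.
\end{proof}

The next lemma provides a convex functional of a measure whose Hessian is a resolvent. The functional is a penalized likelihood of the type introduced by \citet{gg}.

Let $m$ be a probability measure on $\R^p$ with a smooth positive density, and let $\lambda>0$. Let $h_t$ be functions with $1/B\le h_t\le B$ that are continuously differentiable in $t$ in the supremum norm, and write $\partial_th_t=-s_th_t$. Put $m_t=h_tm$ and $Z_t=m_t(1)$. On the Sobolev space $H^1(m)$, let $\mathcal E(r,\psi)=m(r\psi)+\lambda^{-1}m(\nabla r\cdot\nabla\psi)$.

\begin{Lemma}\label{lem:convex}
The functional $2m_t(\log r)-\mathcal E(r,r)$ has a unique positive maximizer $r_t$, and $1/B\le r_t^2\le B$. Define
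\[
g_t=\log(r_t^2/Z_t),\qquad\Phi_t=m_t(g_t),\qquad S_t(\phi,\chi)=m_t(\phi\chi)+(2\lambda)^{-1}m(r_t^2\,\nabla\phi\cdot\nabla\chi).
\]
For bounded $f$, let $T_tf$ solve $S_t(T_tf,\chi)=m_t(f\chi)-m_t(f)m_t(\chi)/Z_t$ for all $\chi\in H^1(m)$. Then:
\begin{enumerate}
\item[(i)] $m_t(T_tf)=0$ and $|T_tf|\le2\|f\|_\infty$;
\item[(ii)] $t\mapsto g_t$ is locally Lipschitz and differentiable in $L^2(m)$, with $\partial_tg_t=-T_ts_t$;
\item[(iii)] if $\psi\in H^1(m)$, $|\psi|\le1$ and $m_t(\psi)=0$, then for every $t'$,
\[
\Phi_{t'}-m_{t'}(g_t)\ge m_{t'}(\psi)-2S_t(\psi,\psi)Z_{t'}/Z_t .
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
Truncating $r$ to $[B^{-1/2},B^{1/2}]$ increases the functional. On functions in this range it is strictly concave, continuous and coercive, which gives the maximizer. The Euler--Lagrange equation is $\mathcal E(r_t,\psi)=m_t(\psi/r_t)$. For bounded $\phi,\chi\in H^1(m)$, take $\psi=r_t\phi\chi$ to obtain the ground-state identity
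\begin{equation}\label{eq:gs}
\mathcal E(r_t\phi,r_t\chi)=m_t(\phi\chi)+\lambda^{-1}m(r_t^2\,\nabla\phi\cdot\nabla\chi).
\end{equation}

(i) Take $\chi=1$ for the first claim. Let $\bar f=f-m_t(f)/Z_t$. Then $T_tf$ minimizes $m_t((\phi-\bar f)^2)+(2\lambda)^{-1}m(r_t^2|\nabla\phi|^2)$, and truncation gives the second claim.

(ii) The quotient $\rho=(r_{t'}-r_t)/(t'-t)$ solves
\[
\mathcal E(\rho,\psi)+m_t\Big(\frac{\rho\psi}{r_tr_{t'}}\Big)=m\Big(\frac{h_{t'}-h_t}{t'-t}\,\frac{\psi}{r_{t'}}\Big).
\]
This equation is coercive with bounded coefficients, so $r_t$ is locally Lipschitz in $H^1(m)$. The coefficients then converge boundedly in measure as $t'\to t$. Hence $\rho$ converges in $H^1(m)$ to the unique solution of
\[
\mathcal E(\rho,\psi)+m_t(\rho\psi/r_t^2)=-m_t(s_t\psi/r_t).
\]
Let $\phi=-T_ts_t-m_t(s_t)/Z_t$, which is bounded. By \eqref{eq:gs}, $\rho=r_t\phi/2$ satisfies this equation for all $\psi=r_t\chi$ with $\chi\in H^1(m)$ bounded, and such $\psi$ are dense. Thus $\partial_t\log r_t^2=\phi$. Finally use $\partial_tZ_t=-m_t(s_t)$.

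(iii) Optimizing over multiples of a positive function $r$ shows that $\Phi_{t'}\ge m_{t'}\big(\log(r^2/\mathcal E(r,r))\big)$. Take $r=r_te^{\psi/2}$. By \eqref{eq:gs} and $e^\psi\le1+\psi+\psi^2$,
\[
\mathcal E(r,r)=m_t(e^\psi)+(4\lambda)^{-1}m(r_t^2e^\psi|\nabla\psi|^2)\le Z_t+2S_t(\psi,\psi).
\]
The claim follows from $\log(1+x)\le x$.
\end{proof}

\subsection{Slow variance}

Write $a_j=a(b_j)$ and $a_j^+=a^+(b_j)$.

\begin{Lemma}[One coordinate]\label{lem:line}
There is $D\in[2,P^C]$ with the following property. For every design, every $j$ and every $\lambda>0$, there is a symmetric bilinear form $\{\cdot,\cdot\}$ on bounded functions of $b_j$ such that
\[
[f]_{\lambda/D}\le\{f,f\}\le[f]_{\lambda D}\qquad\text{and}\qquad\{a_j,s_j\}\ge\frac{\{a_j,a_j\}}{8\zeta^2}-P^{-4}.
\]
\end{Lemma}

\begin{proof}
Let $\ell\ge z$ be a power of $P$, to be chosen at the end. Apply Lemma \ref{lem:convex} with $m=\Pi_y$ and $h_t=\mu(b_j+t)/\mu(b_j)$ for $|t|\le2\ell$. Lemma \ref{lem:mu} allows $B=P^C(1+2\ell)^{\nu+4}$. For a function $f$ on $\R$, write $f_t=f(b_j+t)$; this agrees with the notation $s_t$ above. Set
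\[
H_t(f,f')=m_t(f_t\,T_tf'_t),\qquad\{f,f'\}=\frac1\ell\int_0^\ell\E H_t(f,f')\,dt.
\]

\emph{Comparison.} The translation $b_j\mapsto b_j+t$ carries $m_t/Z_t$ to $\Pi_{y+tx_j}$. Also $Z_t$ is the ratio of the marginal densities at $y+tx_j$ and at $y$. Hence
\begin{equation}\label{eq:shift}
\E[Z_t\,\Theta(y+tx_j)]=\E\Theta(y)\qquad\text{for all }\Theta\ge0.
\end{equation}
The gradient term of $S_t$ has weight $r_t^2/(2\lambda h_t)$ with respect to $m_t$. With $D=2B^2$, this weight lies between $1/(\lambda D)$ and $D/\lambda$. Inversion reverses the order of positive forms, so the first claim follows from \eqref{eq:shift}.

\emph{Positivity.} Let $\Lambda$ have density $|K'(|u|)|$ on $(-z,z)$ and atoms of mass $K(z)$ at $\pm z$. Its total mass is $2K(0+)\le1$. Because $K$ is decreasing, the distributional derivative of $K_*$ is a point mass $2K(0+)$ at zero minus $\Lambda$. By \eqref{eq:dec}, the signed measure $n_t=a_tm_t$ satisfies
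\[
n_t=\int K_*(u)\,m_{t-u}\,du,\qquad\partial_tn_t=\int(m_t-m_{t-u})\,\Lambda(du).
\]
Lemma \ref{lem:convex}(ii) now gives
\begin{equation}\label{eq:key}
H_t(a,s)=-\partial_t\big(n_t(g_t)\big)+\int(\Phi_t-\Phi_{t-u})\,\Lambda(du)+\int\big(\Phi_{t-u}-m_{t-u}(g_t)\big)\,\Lambda(du).
\end{equation}

Consider the last integral. Let $\psi=T_ta_t$ and $H=H_t(a,a)$. Then $|\psi|\le2\zeta$ and $S_t(\psi,\psi)=n_t(\psi)=H$. For $|u|<z$, apply Lemma \ref{lem:convex}(iii) to $\vartheta(u)\psi$, where
\[
\vartheta(u)=\frac{K_*(u)}{4\zeta^2|K'(|u|)|},\qquad|\vartheta(u)|\le\frac1{4\zeta}.
\]
At $u=\pm z$, apply it to the zero function. Lemma \ref{lem:mu} gives $\int|K_*(u)|Z_{t-u}\,du\le\zeta Z_t$. The last integral in \eqref{eq:key} is therefore at least
\[
\frac{n_t(\psi)}{4\zeta^2}-2H\cdot\frac1{4\zeta}\cdot\frac1{4\zeta^2}\cdot\zeta=\frac H{8\zeta^2}.
\]

Now take expectations in \eqref{eq:key} and average over $t\in[0,\ell]$. The first two terms leave only boundary contributions. We have $|g_t|\le2\log B$, $|a|\le\zeta$ and $\E Z_t=1$, so these contributions total at most $4(\zeta+z)(\log B)/\ell$ in absolute value. This is at most $P^{-4}$ when $\ell$ is a large enough fixed power of $P$.
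\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:slow}]
The $j$th partial derivative of the log posterior is $x_j^T\omega-s_j$. It lies in $L^2(\Pi_y)$ and has mean zero. Integration by parts gives
\[
[b_j,\,s_j-x_j^T\omega]_\lambda=\E\,\partial_jR^\lambda b_j\le(\lambda\,\E b_j^2)^{1/2}.
\]
Since $Xb=y-\omega$, we have $\sum_j[b_j,x_j^T\omega]_\lambda=-\sum_i[\omega_i]_\lambda$. Also $\sum_j|[a_j^+,s_j]_\lambda|\le P^{-3}$ by the Cauchy--Schwarz inequality, if $c_1$ is small. Summing over $j$ and using \eqref{eq:dec}, we find $\lambda_0=P^{-C}$ such that
\begin{equation}\label{eq:virial}
\sum_j\big(\delta[s_j]_\lambda+[a_j,s_j]_\lambda\big)+\sum_i[\omega_i]_\lambda\le2P^{-3}\qquad\text{for all }\lambda\le\lambda_0 .
\end{equation}

Let $\lambda_l=\lambda_0D^{-2l}$ and $\Delta_l(f)=[f]_{\lambda_l}-[f]_{\lambda_{l+1}}\ge0$. Apply Lemma \ref{lem:line} at $\lambda=\lambda_l/D$. The form $\{\cdot,\cdot\}-[\cdot,\cdot]_{\lambda_{l+1}}$ is positive semidefinite and at most $\Delta_l$. The Cauchy--Schwarz inequality for this form gives
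\begin{equation}\label{eq:cs}
[a_j,s_j]_{\lambda_{l+1}}\ge\frac{[a_j]_{\lambda_{l+1}}}{8\zeta^2}-P^{-4}-\sqrt{\Delta_l(a_j)\Delta_l(s_j)} .
\end{equation}
Define
\[
M_l=\sum_j\Big(\delta[s_j]_{\lambda_l}+\frac{[a_j]_{\lambda_l}}{8\zeta^2}\Big)+\sum_i[\omega_i]_{\lambda_l}.
\]
By \eqref{eq:virial}, \eqref{eq:cs} and the inequality of arithmetic and geometric means,
\[
M_{l+1}\le3P^{-3}+C\zeta\,(M_l-M_{l+1}).
\]
The projection of $\omega$ on the orthogonal complement of the range of $X$ is a function of $y$. Hence $\sum_i[\omega_i]_{\lambda_0}\le p$ and $M_0\le3p$. It follows that $M_l\le3P^{-3}+3p\,(1+1/(C\zeta))^{-l}$. This is at most $P^{-2}$ for some $l\le C\zeta\log P$ that does not depend on the design. For that $l$ we have $\log(1/\lambda_l)\le Cz\log^3P$.
\end{proof}

\subsection{From slow variance to mixing}

\begin{proof}[Proof of Proposition \ref{prop:wpi}]
Let $\mathcal D=\E|\nabla_bF|^2$. We may assume that $\mathcal D\le1$. Let $Y_u=ub+W_u$, where $W$ is an independent Brownian motion in $\R^p$, and put $V(u)=\E\Var(F\mid y,Y_u)$. The filtering identity behind stochastic localization \citep{em} states that
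\[
-V'(u)=\E\,|\Cov(F,b\mid y,Y_u)|^2 .
\]
This is at most $\E|b|^2\le P^C$, so $V(0)-V(u_0)\le1/P$ for some $u_0=P^{-C}$. Since $|s'|\le P^C$, the conditional law of $b$ is $1$-strongly log-concave at some $u_1=P^C$. The Poincar\'e inequality for such laws gives $V(u_1)\le\mathcal D$.

For $u\in[u_0,u_1]$, the pair $(y,Y_u/\sqrt u)$ follows \eqref{eq:aux} with the rows $\sqrt u\,I_p$ appended to the design. The new noise is $\omega'=W_u/\sqrt u$, and $\Cov(F,b\mid y,Y_u)=-u^{-1/2}\Cov(F,\omega'\mid y,Y_u)$. Let $\Pi$ and $R=R^\lambda$ refer to this model, with $\lambda$ from Proposition \ref{prop:slow}. Then
\[
\Cov(F,\omega'_i\mid y,Y_u)=\Pi\big(F\,(R-\Pi)\omega'_i\big)+\Pi\big(\omega'_i\,(I-R)F\big).
\]
The first term has mean square at most $[\omega_i']_\lambda$. For the second, use $\Pi\big(((I-R)F)^2\big)\le\min\{1,\lambda^{-1}\Pi(|\nabla_bF|^2)\}$ and $\E|\omega'|^4\le4p^2$. Summing over $i$,
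\[
-V'(u)\le u^{-1}\big(2P^{-2}+4p\sqrt{\mathcal D/\lambda}\big).
\]
Integrate over $[u_0,u_1]$ and recall that $1/P\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
We return to \eqref{eq:model}. The operator $\mathcal P_y$ is a positive self-adjoint contraction on $L^2(\Pi_y)$. Let $f=\mathcal P_y^tf_0-1$ and $g=\E[f\mid\eta,y]$. Then $|f|,|g|\le1$, and the expected total variation distance is at most $(\E\Var(f\mid y))^{1/2}$. By the spectral theorem,
\[
\E(f-g)^2=\E\big[f\,(I-\mathcal P_y)f\big]\le\sup_{x\in[0,1]}x^{2t}(1-x)\le1/t .
\]

\emph{Splitting the noise.} Write $\omega=XG+\Sigma^{1/2}\omega'$, where $G\sim\mathcal N(0,\delta I_p)$ and $\omega'\sim\mathcal N(0,I_n)$ are independent, and $\Sigma=I_n-\delta XX^T$ is positive definite. Put $b=\beta+G$, so that $y=Xb+\Sigma^{1/2}\omega'$. Given $(b,y)$, the pairs $(\beta_j,\eta_j)$ are independent, and the law of the $j$th depends only on $b_j$. Let $F(b,y)=\E[f\mid b,y]$.

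\emph{The function $F$ is close to $f$.} Let $\eta^{(j)}$ be $\eta$ with its $j$th entry replaced by a fresh uniform draw from $[1/(1+b_j^2),\,2/(1+b_j^2)]$. Given $(b,y)$ and the other pairs, $g(\eta^{(j)},y)$ is independent of $\beta_j$. The Efron--Stein inequality therefore gives
\[
\E(f-F)^2\le\sum_j\E\big(f(\beta,y)-g(\eta^{(j)},y)\big)^2 .
\]
The conditional density of $\eta_j$ given $\beta_j$ is a constant times
\[
\eta_j^{(\nu-1)/2}(1+\nu\eta_j)^{-(\nu+1)/2}e^{-\eta_j\beta_j^2/2}/\pi_\nu(\beta_j).
\]
Use $\beta_j^2\le(1+b_j^2)(1+G_j^2)$ and $1+b_j^2\le2(1+\beta_j^2)(1+G_j^2)$. The law of $(\beta,\eta^{(j)},b,y)$ then has a density $L_j$ relative to that of $(\beta,\eta,b,y)$ with
\[
L_j\le\bar L_j:=C\,\pi_\nu(\beta_j)(1+\beta_j^2)^{(\nu+1)/2}\,(1+G_j^2)^{(\nu+1)/2}e^{G_j^2}.
\]
The replacement does not change the law of $(\beta_j,G_j)$, so $\E L_j^2\le\E L_j\bar L_j=\E\bar L_j$. This is a finite constant, because the pole of $\pi_\nu$ is logarithmic, its tails are of order $|x|^{-1-\nu}$, and $\delta\le1/4$. By the Cauchy--Schwarz inequality,
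\[
\E(f-F)^2\le\sum_j\E\big[L_j(f-g)^2\big]\le Cp\,t^{-1/2}.
\]

\emph{The gradient of $F$ is small.} The function $F$ is smooth in $b$, with $\nabla_bF=-\delta^{-1}\E[(f-F)G\mid b,y]$. Hence
\[
\E|\nabla_bF|^2\le\delta^{-2}\,\E\big[(f-F)^2|G|^2\big]\le Cp^{3/2}t^{-1/4}.
\]

\emph{Conclusion.} Each $\beta_j$ is a variable with the modified L\'evy density of Section \ref{sec:aux} plus an independent compound Poisson remainder. With probability at least $1-\epsilon$, none of the $p$ remainders has a point. Conditionally on this event, $(b,\Sigma^{-1/2}y)$ follows \eqref{eq:aux} with design $\Sigma^{-1/2}X$, and the mean of $|\nabla_bF|^2$ at most doubles. Proposition \ref{prop:wpi} then provides a function of $y$, bounded by one, that approximates $F$ on this event. Its squared error off the event contributes at most $4\epsilon$. Therefore
\[
\E\Var(f\mid y)\le C\epsilon+\exp(Cz\log^3P)\,t^{-1/8}.
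\]
Take $\epsilon$ to be a small multiple of $\varepsilon^2$, and recall that $P=p/\epsilon$ and $z=C_0P^{1/\nu}$. The right side is at most $\varepsilon^2$ once $\log t\ge C(p/\varepsilon^2)^{1/\nu}\log^3(p/\varepsilon)$, uniformly over warm starts.
\end{proof}

\end{document}
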